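# Postselection in Sum-Product-Quotient Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-Product-Quotient Networks (SPQNs) are regarded as directed generative models, which produce some variables first and the others conditionally on them. We ask whether a tractable SPQN must have such a direction, and show that it need not. A quotient node can condition a computation on its own outcome, even under strong conditional soundness. Consequently, every Markov random field on binary variables is exactly an SPQN of linear size, and no efficient algorithm samples from strongly sound SPQNs unless NP = RP. Our main result is that the missing direction cannot be recovered by rebuilding the network. If one-way functions exist, some polynomial-size SPQNs have efficiently samplable distributions at total variation distance almost 1 from every polynomial-size hierarchical mixture of autoregressive models, whatever variable orders it uses. In particular, SPQNs are then superpolynomially more efficient than networks of conditional mixing operators. For exponentially accurate approximation, the assumption NP ⊄ P/poly suffices.

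## 1 Introduction

Sum-Product Networks (SPNs) (Poon and Domingos, 2011) compute probabilities with arithmetic circuits whose structure guarantees normalization. The same structure forces exponential size for some simple distributions (Martens and Medabalimi, 2014). Sharir and Shashua (2018) relaxed it by adding quotient nodes, which compute conditional probabilities, and proved that the resulting SPQNs are exponentially more efficient than SPNs.

Their account of SPQNs is directed throughout. Products are read as Bayesian networks, and samples are drawn by following the dependencies. Concrete models are assembled from conditional mixing operators (CMOs), which use earlier variables to weight distributions over later ones. Yet the tractability conditions are local, and none of them says that a quotient must respect the direction of its numerator. This raises a question: *is every SPQN, up to polynomial overhead, a process that generates its variables one after another?*

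We answer in the negative. A quotient can implement rejection sampling at a cost independent of the acceptance probability, so undirected models become small SPQNs. We then prove a lower bound against *ancestral networks*. These include CMO networks and autoregressive models in any fixed order, and they may mix exponentially many orders. Under standard assumptions, the bound also settles the comparison between general SPQNs and CMO networks that Sharir and Shashua left undetermined.

Sec. 2 recalls the definitions. Sec. 3 gives the postselection construction, derives its consequences for sampling, and introduces ancestral networks. Sec. 4 contains the separations, and sec. 5 relates them to earlier work. Full proofs are in app. A.

## 2 Preliminaries

An SPQN over binary variables $X_1,\dots,X_N$ is a rooted acyclic circuit of products, quotients, and sums whose weights are positive and add up to one. Its leaves are indicators $\mathbb I[x_i=c]$. It is evaluated on evidence in $\{0,1,*\}^N$, and both indicators of a variable equal 1 on $*$. We write $\Psi_v$ for the function computed at $v$. Size counts nodes and edges.

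The *scope* $\mathrm{sc}(v)$ is the set of variables below $v$. The *effective scope* $\mathrm{eff}(v)$ is $\{i\}$ at a leaf of $X_i$, and the union over the children at a sum or product. At a quotient with numerator $\mathrm{nu}$ and denominator $\mathrm{de}$, it is $\mathrm{eff}(\mathrm{nu})\setminus\mathrm{eff}(\mathrm{de})$. Finally, $\mathrm{cond}(v)=\mathrm{sc}(v)\setminus\mathrm{eff}(v)$. The next two definitions restate those of Sharir and Shashua (2018).

**Definition 1.** An SPQN is *tractable* if it satisfies the following.

1. *Conditional completeness.* The children of a sum have equal effective scopes.
2. *Conditional decomposability.* The children of a product have disjoint effective scopes, and the relation $\mathrm{eff}(c)\cap\mathrm{cond}(c')\ne\emptyset$ among them is acyclic.
3. *Conditional soundness.* At each quotient $v$, we have $\mathrm{eff}(\mathrm{de})\subseteq\mathrm{eff}(\mathrm{nu})$ and $\mathrm{cond}(\mathrm{de})\subseteq\mathrm{cond}(\mathrm{nu})$. On all evidence, $\Psi_{\mathrm{de}}$ is positive and equals the sum of $\Psi_{\mathrm{nu}}$ over the Boolean values of $\mathrm{eff}(v)$.

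A tractable SPQN is *strongly sound* if each $\Psi_{\mathrm{de}}$ also equals $\Psi_{\mathrm{nu}}$ evaluated with $*$ on $\mathrm{eff}(v)$.

**Definition 2.** A *CMO network* is built from strictly positive Bernoulli distributions by the operation
$$\frac{\sum_i w_iA_iB_i}{\sum_i w_iA_i},$$
where $A_i$ and $B_i$ are products of previously built nodes and $A_i$ may be empty. All sums and products obey conditions 1 and 2. The $B_i$ share one effective scope, which is disjoint from the scopes of the $A_i$.

Sharir and Shashua prove that every node of a tractable SPQN computes a distribution on $\mathrm{eff}(v)$ given $\mathrm{cond}(v)$, and that CMO networks are strongly sound.

The *overlap* of two distributions is $\sum_x\min(p(x),q(x))$, which is one minus their total variation distance. One-way functions are always assumed secure against polynomial-size circuits.

## 3 Postselection

Draw $x$ uniformly, and then set a flag to 1 with probability $f(x)$. Given that the flag is 1, the law of $x$ is proportional to $f$. The denominator of this conditional is the marginal of the flag. However complicated $f$ is, that marginal is a Bernoulli distribution, and so it costs one sum node.

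We describe $f$ by a *probabilistic branching program*. This is an acyclic graph with a start node and with accepting and rejecting sinks. Every other node chooses between two successors, either by querying a variable or by tossing a biased coin. Variables may be queried repeatedly.

**Theorem 1.** *Let $N\ge2$, and let $f:\{0,1\}^N\to[0,1]$, not identically zero, be the acceptance probability of a probabilistic branching program with $m$ nodes. Then $f/\sum_xf(x)$ is computed exactly by a strongly sound SPQN of size $O(m+N)$ on the same variables. If the biases are rational, the network can be built in polynomial time from the program and the two numbers $Z_\beta=\sum_{x:\,x_N=\beta}f(x)$.*

*Proof Sketch.* Split on $x_N$, and reuse that variable as the flag in each branch. Coins become sums and queries become quotients. For strong soundness, the program must accept all-$*$ evidence with the right probability. We arrange this on a path that reads $x_1=0$ and then $x_1=1$, which no Boolean input can follow. See app. A.1. ∎

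**Corollary 1.** *The following have exact strongly sound SPQNs, with no auxiliary variables:*

1. *every Markov random field whose factor tables have $m$ entries in total, in size $O(m+N)$;*
2. *every restricted Boltzmann machine with $N$ visible and $H\geq1$ hidden units, in size $O(NH)$;*
3. *the uniform distribution on triangle-free graphs with $M$ vertices, in size $O(M^3)$.*

*Proof.* Scale each factor into $[0,1]$. For each factor in turn, read its variables with a decision tree, continue with probability equal to its value, and otherwise reject. This proves (1), and (3) is a special case. For (2), a hidden unit contributes the factor $1+e^{c+w\cdot x}$. After scaling, this is a mixture of two products of unary factors, so it has a program with $O(N)$ nodes. ∎

For comparison, Sharir and Shashua obtain a particular non-uniform distribution on triangle-free graphs in size $O(M^4)$.

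### 3.1 The Generative Process Revisited

Algorithm 1 of Sharir and Shashua (2018) is proposed as a sampler for all strongly sound SPQNs. At a quotient it descends to the numerator. At a product it follows the dependency order and skips children whose variables are already assigned.

This procedure can fail on two variables. Let $J$ be the natural SPN for two equal fair bits, and let $U_i$ be the uniform sum node on $X_i$. The network
$$U_2\cdot\frac{U_1\cdot(J/U_1)}{U_2}$$
computes $J$. It is strongly sound because both numerators equal $J$ on all evidence. The procedure draws $X_2$ from $U_2$, draws $X_1$ from $U_1$, and skips $J/U_1$. It therefore returns independent bits. The failure does not concern CMO networks, but in general it cannot be repaired.

**Theorem 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given any strongly sound SPQN with rational weights, produces a sample whose law has inverse-polynomial overlap with that of the network.*

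*Proof.* Valiant and Vazirani (1986) give a randomized polynomial-time map that sends unsatisfiable CNF formulas to unsatisfiable ones, and satisfiable formulas on $n$ variables to uniquely satisfiable ones with probability $\Omega(1/n)$. Apply it, append a last variable forced to 1, and run the construction of theorem 1 with $Z_0=0$ and $Z_1=1$. If the formula is uniquely satisfiable, the result is a strongly sound SPQN concentrated on its solution. Run the sampler for its allotted time, check the output, and repeat the whole experiment polynomially many times. ∎

### 3.2 Ancestral Networks

Theorem 2 leaves open that every SPQN has a small directed equivalent which is merely hard to find. To exclude this, we define a broad class of directed models.

**Definition 3.** An *ancestral network* is a rooted acyclic graph. Each node $v$ carries disjoint sets $E_v\neq\emptyset$ and $C_v$ of variables, with $\mathrm{sc}(v)=E_v\cup C_v$ and $E_{\mathrm{root}}=[N]$. A call to $v$ assigns the variables in $E_v$, in one of three ways.

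1. A *leaf* assigns a fixed value to its single variable.
2. A *product* calls its left child $\ell$ and then its right child $r$. Here $E_v=E_\ell\sqcup E_r$, $C_\ell\subseteq C_v$, and $C_r\subseteq C_v\cup E_\ell$.
3. A *choice* calls one child $c$, selected with probability $\lambda_{v,c}(x_{C_v})$. Here $E_c=E_v$ and $C_c\subseteq C_v$.

The probabilities $\lambda_{v,c}$ are dyadic rationals, written in binary by arbitrary Boolean circuits. These circuits count towards the size. A *run* is an execution of a call to the root.

By induction from the root, $C_v$ is already assigned when $v$ is called. The call draws $x_{E_v}$ from a distribution $q_v(x_{E_v}\mid x_{C_v})$, regardless of the rest of the history, and $q_v$ can be evaluated bottom-up. A run assigns each variable once, so it visits each node at most once.

A finite-precision neural autoregressive model in any fixed order is an ancestral network of polynomially related size. Different children of a choice may use different orders, so nested choices can mix exponentially many of them.

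**Proposition 1.** *For every $B\geq1$, a CMO network of size $s$ with arbitrary real weights is within total variation distance $2^{-B}$ of an ancestral network of size $\mathrm{poly}(s,B)$.*

*Proof Sketch.* A CMO selects $B_i$ with probability proportional to $w_iA_i$. We evaluate these probabilities in floating point. The exponents of the weights may be arbitrarily large, but only certain comparisons between them matter, and short integers reproduce those comparisons. See app. A.2. ∎

## 4 Analysis of Expressive Efficiency

Over large alphabets there is a simple unconditional separation. In the next statement only, any univariate distribution may serve as a leaf of unit size, with value 1 on $*$.

**Proposition 2.** *Let $p$ be the law of $(X_1,X_2,Y)$ in which $X_1=X_2$ is uniform on $r\ge2$ values and the bit $Y$ equals 1. Strongly sound SPQNs of size $O(1)$ approximate $p$ arbitrarily well. A CMO network of size $s$ has overlap at most $s/\sqrt r$ with $p$.*

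The proof is in app. A.3. It uses the fact that a CMO network must draw each variable from one of its leaves, which is no restriction for binary variables.

For binary variables, a first attempt is the uniform distribution on pairs $(y,w)$, where $w$ solves a hard instance $y$. This fails because a network may generate $w$ first and then plant it in $y$. We need an encoding in which the instance is settled before the solution, whichever variables come last. We store the instance in majorities of long blocks, which a few variables cannot change. We store the solution in a hash of the entire string, which a few variables can change almost at will.

For a CNF formula $\Phi(y,w)$ with $y,w\in\{0,1\}^n$, let $\mathrm{Sol}(y)=\{w:\Phi(y,w)=1\}$.

**Theorem 3.** *Let $n$ be sufficiently large and $\Phi$ satisfiable. There are $N=O(n^8)$, a distribution $p$ on $\{0,1\}^N$, and a partition of the cube into sets $\Omega_y$ with $p(\Omega_y)\propto|\mathrm{Sol}(y)|$, such that:*

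1. *$p$ is computed exactly by a strongly sound SPQN of size $\mathrm{poly}(n,|\Phi|)$.*
2. *For every ancestral network of size $s$ with distribution $q$, some randomized circuit of size $\mathrm{poly}(s)$ maps each $y$ to an element of $\mathrm{Sol}(y)$ with probability $\Omega\big((\varepsilon_y/(sn))^7\big)$.*

*Here $\varepsilon_y$ is the overlap of $p(\cdot\mid\Omega_y)$ and $q(\cdot\mid\Omega_y)$, taken to be zero if either is undefined.*

*Proof Sketch.* The solver draws a random string encoding $y$, finds an almost complete run that agrees with it, and lets the network finish. The danger is that the network has already committed to a solution, for example through its choice of which variables to leave for last. A random string would then agree with no useful run.

We exclude this by showing that, at the relevant nodes, all but logarithmically many of the assigned variables lie in the node's scope. Otherwise the node would have to satisfy hash constraints on variables that it cannot see. The final variables thus nearly fill one of $s$ fixed sets, and the hash behaves randomly on all of these. See app. A.4. ∎

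Our main result follows by choosing $\Phi$.

**Theorem 4.** *In each case below there is a family of distributions $p_N$, for infinitely many $N$, computed exactly by strongly sound SPQNs of size $\mathrm{poly}(N)$.*

1. *If one-way functions exist, then $p_N$ can be sampled in expected polynomial time, yet every polynomial-size family of ancestral or CMO networks has overlap $N^{-\omega(1)}$ with $p_N$. If the function is subexponentially secure, then size $s$ and overlap $\varepsilon$ satisfy $s/\varepsilon\ge2^{N^{\Omega(1)}}$.*
2. *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then no polynomial-size family of ancestral or CMO networks is within total variation distance $2^{-N}$ of $p_N$.*

*Proof Sketch.* Let $\Phi$ verify a preimage under the one-way function in the first case, and a witness for an NP-complete language in the second. See app. A.5. ∎

In the first case both sampling and likelihood evaluation are easy. The obstacle is specifically the ancestral form of the model.

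## 5 Discussion and Related Works

We have shown that conditional soundness, even in its strong form, permits postselection, and that directed networks cannot imitate it under standard assumptions. Division was already known to give exponential savings over monotone circuits (Fomin et al., 2016) and over SPNs (Sharir and Shashua, 2018). Theorem 4 separates two models that both have division, and it holds even when the weaker one may use arbitrary Boolean circuits. Sharir and Shashua also conjectured an advantage of SPQNs over neural autoregressive models. Theorem 4 gives one for general SPQNs, though not for CMO networks.

The closest lower bounds concern autoregressive models. Lin et al. (2021) show that efficiently computable weights need not have efficient left-to-right conditionals unless NP ⊆ P/poly. Mazor et al. (2026) obtain a left-to-right separation from one-way functions, using a pseudorandom string followed by its seed. That distribution is easy when the seed comes first.

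Arnon et al. (2026) show that the output of a pseudorandom generator is hard in every fixed order, and that a small private state adds no power. Such an output has no tractable likelihood, so it cannot serve as a small SPQN. They also separate general samplers from insertion-based ones, over large alphabets and under subexponential assumptions. Our theorem does not cover insertion. We know of no earlier hard distribution that combines a tractable likelihood, efficient sampling, and hardness for hierarchical mixtures of orders.

Several ingredients are borrowed. Representing a factor by an observed child is the virtual-evidence device of Pearl (1988). Definition 3 follows the probabilistic neural circuits of Zuidberg Dos Martires (2024), but drops their fixed partial order. The hash is used in the manner of Carter and Wegman (1979) and Valiant and Vazirani (1986). Cutting a computation at a node of controlled scope is standard in SPN lower bounds (Martens and Medabalimi, 2014).

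The results have two limitations.

1. **Finding the weights.** The weights in theorem 1 encode a partition function, which may be #P-hard to compute, and perturbing them can destroy soundness. The theorem concerns representation and gives no training method.
2. **Complexity assumptions.** An unconditional lower bound for our binary distributions would prove PSPACE ⊄ L/poly, which is open. Indeed, if that containment held, the leading digits of all left-to-right conditionals would have small branching programs. Step 1 of app. A.1 turns such programs into conditional nodes. Multiplying these nodes and perturbing the indicators into Bernoulli distributions would give small CMO approximations.

## References

G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, and L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 1979.

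S. Fomin, D. Grigoriev, and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 2016.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

C.-C. Lin, A. Jaech, X. Li, M. R. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

N. Mazor, A. Morgan, and R. Pass. Language modeling is monotone compression. arXiv:2610.11031, 2026.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

H. Poon and P. Domingos. Sum-product networks: a new deep architecture. *UAI*, 2011.

O. Sharir and A. Shashua. Sum-product-quotient networks. *AISTATS*, 2018. arXiv:1710.04404.

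L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

P. Zuidberg Dos Martires. Probabilistic neural circuits. *AAAI*, 2024. arXiv:2403.06235.

## A Deferred Proofs

### A.1 Proof of Theorem 1

Fix $\beta$ with $Z_\beta>0$. Hardwire $x_N=\beta$ in the program, bypass coins of bias 0 or 1, and prepend a coin that rejects with probability $1/2$. The new program accepts $x'\in\{0,1\}^{N-1}$ with probability $f(x',\beta)/2$. The average of this over $x'$ is $\pi=Z_\beta/2^N\in(0,1/2]$.

**Step 1: translating the program.** Replace accepting sinks by $\mathbb I[x_N=\beta]$, rejecting sinks by $\mathbb I[x_N=1-\beta]$, and coins by sum nodes. Replace a query to $x_i$, whose successors have been translated to $B_0$ and $B_1$, by
$$\frac{\omega_0A_0B_0+\omega_1A_1B_1}{\omega_0A_0+\omega_1A_1},\qquad A_c=\mathbb I[x_i=c].\tag{1}$$
The weights $\omega_0,\omega_1$ are positive and sum to one. They equal $1/2$ unless stated otherwise.

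Every translated node has effective scope $\{N\}$, and the only possible dependency in a product runs from $A_c$ to $B_c$. So conditions 1 and 2 of definition 1 hold. The denominator of (1) is positive and satisfies the scope inclusions.

On arbitrary evidence, let each query take branch $c$ with probability proportional to $\omega_cA_c$, independently of earlier steps. Let $\alpha$ be the resulting acceptance probability from a given node. By induction, its translation equals $\alpha$, $1-\alpha$ or $1$, according as $x_N$ is $\beta$, $1-\beta$ or $*$. Hence summing the numerator of (1) over $x_N$ gives the denominator, and so does setting $x_N=*$. All these quotients are strongly sound.

**Step 2: calibrating the value on $*$.** Let $\pi^*$ be the acceptance probability when $x_1,\dots,x_{N-1}$ are all $*$. Prepend two queries to $x_1$. If the first returns 0 and the second returns 1, accept with probability
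$$\eta=\frac{\pi-\pi\pi^*/2}{1-\pi/2}\in(0,1)$$
and reject otherwise. In all other cases, go to the old start node.

Give the two special branches the weights $1-\pi/4$ and $(1-\pi/2)/(1-\pi/4)$. Boolean inputs are unaffected. All-$*$ evidence is now accepted with probability $(1-\pi/2)\eta+(\pi/2)\pi^*=\pi$. Let $B$ be the translation of the new start node.

**Step 3: postselecting.** With $U_i$ the uniform sum node on $X_i$, put
$$Q_\beta=\frac{U_1\cdots U_{N-1}\,B}{\pi\,\mathbb I[x_N=\beta]+(1-\pi)\,\mathbb I[x_N=1-\beta]}.$$
The numerator is conditionally decomposable with effective scope $[N]$, so $\mathrm{eff}(Q_\beta)=[N-1]$. Its sum over $x'$ is $\pi$, $1-\pi$ or $1$, according as $x_N$ is $\beta$, $1-\beta$ or $*$. By step 2, it takes the same values when $x'$ is all $*$. These are the values of the denominator, so $Q_\beta$ is strongly sound.

The product $\mathbb I[x_N=\beta]\,Q_\beta$ is conditionally decomposable. On Boolean inputs it equals $\mathbb I[x_N=\beta]f(x)/Z_\beta$. Mixing these products with weights $Z_\beta/(Z_0+Z_1)$ gives the required distribution in size $O(m+N)$. One pass over the program computes $\pi^*$, which proves the algorithmic claim. ∎

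### A.2 Proof of Proposition 1

Replace each Bernoulli node by a choice between two leaves. Replace each other CMO node $v$ by a choice among the $B_i$, with $E_v=\mathrm{eff}(v)$, $C_v=\mathrm{cond}(v)$, and probabilities $w_iA_i/\sum_{i'}w_{i'}A_{i'}$. These depend only on $x_{C_v}$. Write each $B_i$ as a chain of binary products in dependency order. This represents the distribution exactly, and it remains to approximate the probabilities by Boolean circuits.

We use a theorem of Frank and Tardos (1987): for every $e\in\mathbb Q^J$ and integer $\Lambda\ge2$, there is $\bar e\in\mathbb Z^J$ of bit length $\mathrm{poly}(J,\log\Lambda)$ such that $\mathrm{sign}(c\cdot e)=\mathrm{sign}(c\cdot\bar e)$ for all $c\in\mathbb Z^J$ with $\|c\|_1<\Lambda$.

On a Boolean input, each Bernoulli node equals one of its two weights. Each probability is therefore obtained from the weights by $k=O(s)$ additions, multiplications and divisions of positive numbers. Write the weights as $m_i2^{e_i}$ with $m_i\in[1,2)$ and $e_i\in\mathbb Z$, and compute with $P$-bit mantissas. An addition whose exponents differ by more than $P$ returns the larger operand. The error in the logarithm of a result is at most the sum of the errors of its operands plus $2^{2-P}$. The final error is thus at most $2^{k+3-P}$.

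Store each exponent symbolically, as an integer vector $c$ representing $c\cdot e$, where $e=(1,e_1,e_2,\dots)$. All these vectors satisfy $\|c\|_1\le2^{k+1}$. Numerical exponents are needed only in additions and in the final conversion to fixed point. There it suffices to compare an exponent, or a difference of two, with the integers of magnitude at most $P+1$. Take $\Lambda=2^{k+2}+P+2$ and hardwire $\bar e$, which answers all these comparisons correctly.

With $P=B'+O(k)$, circuits of size $\mathrm{poly}(s,B')$ now approximate every probability within $2^{-B'}$. Subtract $2^{-B'}$ from each estimate, truncate at zero, and give the missing mass to the first child. Each choice changes by at most $s2^{1-B'}$ in total variation, and a run makes at most $s$ choices. Taking $B'=B+O(\log s)$ finishes the proof. ∎

### A.3 Proof of Proposition 2

Step 1 of app. A.1 needs only that $A_0$ and $A_1$ are products of leaves on a common set of variables other than the flag, with a positive weighted sum. Let $Y$ be the flag. On $[r]$, let $U$ be uniform and let $D(x)\propto K^x$. Take
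$$A_0=D(x_1)U(x_2),\qquad A_1=U(x_1)D(x_2),\qquad \omega_1/\omega_0=\sqrt K.$$
As $K\to\infty$, the probability of branch 1 tends to $\mathbb I[x_1\le x_2]$. Two such tests give acceptance probability tending to $\mathbb I[x_1=x_2]$. Halve it as before, and let $\pi$ be its average. For the queries of step 2, use the point mass at 1 and the uniform distribution on $\{2,\dots,r\}$ as leaves. Step 3 then gives constant-size networks converging to $p$.

For the lower bound, let $F$ and $G$ be the sums of all leaves on $X_1$ and on $X_2$. At a fixed input, a CMO is a convex combination of its $B_i$. The output $q$ is therefore a convex combination of products with one leaf per variable, and $q(a,a,1)\le F(a)G(a)$. By Cauchy–Schwarz, the overlap is at most
$$\sum_a\sqrt{F(a)G(a)/r}\le s/\sqrt r.\qquad∎$$

### A.4 Proof of Theorem 3

**The distribution.** Identify $\{0,1\}^n$ with the field $\mathbb F=\mathbb F_{2^n}$ by an $\mathbb F_2$-linear map. Put
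$$d=2n,\qquad k=n(d+2),\qquad b=(8kd)^2+1,\qquad N=n+kb.$$
Write $x=(u,z)$, where $u\in\mathbb F$ and $z$ consists of $k$ blocks of $b$ bits. The block majorities form the *key* $(y,a)\in\mathbb F\times\mathbb F^{d+1}$, with $a=(a_0,\dots,a_d)$. Let $\Omega_y$ be the set of strings whose key begins with $y$, so that $|\Omega_y|=2^{N-n}$.

Call $z$ *deep* if no change of at most $d$ bits alters the key. A block violates this only if its weight is one of $2d$ central values, each of probability at most $b^{-1/2}$. So at least half of all $z$ are deep. Complementing a block preserves deepness and flips one key bit, so all keys have equally many deep $z$.

For large $n$ we can fix distinct nonzero $\alpha_1,\dots,\alpha_{kb}\in\mathbb F$. For each $a$, define the $\mathbb F_2$-linear map
$$H_a(u,z)=a_0u+\sum_{i=1}^d a_i\sum_{l=1}^{kb}z_l\alpha_l^{\,i}.$$
Let $L$ be the set of $x$ such that $z$ is deep, $a_0\ne0$, and $H_a(x)\in\mathrm{Sol}(y)$, where $(y,a)$ is the key of $x$. Let $p$ be uniform on $L$.

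The weight of a block is computed by a branching program of size $O(b^2)$. Each bit of $H_a(x)$ is a parity of polynomially many products of a key bit and an input bit. Substituting these programs into the clauses of $\Phi$, and checking deepness and $a_0\neq0$, gives a polynomial-size program for $L$. Theorem 1 now proves part 1.

Each deep $z$ with $a_0\ne0$, together with each $w\in\mathrm{Sol}(y)$, determines exactly one $u$ with $H_a(u,z)=w$. So under $p$, the pair $(y,H_a(x))$ is uniform among the solutions of $\Phi$, while $a$ is independent of it and uniform subject to $a_0\ne0$. In particular $p(\Omega_y)\propto|\mathrm{Sol}(y)|$.

**Counting in subcubes.** Fix $y$ with $\varepsilon=\varepsilon_y>0$. Write $\Omega=\Omega_y$, $L_y=L\cap\Omega$ and $\theta=|\mathrm{Sol}(y)|/2^n$. Let $p_y$ and $q_y$ be the conditional distributions on $\Omega$. The count above gives
$$|L_y|\ge\theta|\Omega|/4.\tag{2}$$

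For $S\subseteq[N]$, let $x[S]$ be the subcube of strings that agree with $x$ outside $S$. If $x\in L_y$ and $|S|\le d$, then the key is constant on $x[S]$, and hence $x[S]\subseteq\Omega$. Let $\nu_S(x)=|x[S]\cap L|$. Let $\kappa_S(x)$ be the number of vectors supported in $S$ that lie in the kernel of $H_a$, where $a$ comes from the key of $x$.

**Claim 1.** *If $|S|\le d$, then $\mathbb E_{p_y}\nu_S\le1+2\theta2^{|S|}$. If $|S|=n$, then $\mathbb E_{p_y}\kappa_S\le3$.*

*Proof.* Let $\Delta\ne0$ have weight at most $d$. If its $z$-part is nonzero, then one of its $d$ power sums is nonzero by the Vandermonde determinant, so $H_a(\Delta)$ is uniform on $\mathbb F$. Otherwise $H_a(\Delta)$ is uniform on $\mathbb F\setminus\{0\}$. In both cases each value has probability at most $2^{1-n}$, independently of $w=H_a(x)$. Now $x+\Delta\in L$ requires $H_a(\Delta)\in w+\mathrm{Sol}(y)$, and membership in the kernel requires $H_a(\Delta)=0$. Summing over the $\Delta$ supported in $S$ gives both bounds. ∎

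**The solver.** For a product node $v$, a *$v$-prefix* is an initial part of a run that ends when $v$'s call to its left child returns. Write $q(\rho)$ for the probability of a prefix or run $\rho$. Let $Z_v(x')$ be the total probability of the $v$-prefixes that agree with $x'$ on every variable they assign.

On input $y$, the solver outputs a uniform $w$ with probability $1/2$. Otherwise it proceeds as follows.

1. Choose a product node $v$ and a string $x'\in\Omega_y$, both uniformly.
2. Choose a $v$-prefix $\rho$ that agrees with $x'$, with probability $q(\rho)/Z_v(x')$. Abort if $Z_v(x')=0$.
3. Continue the run to its output $x$, and return $H_a(x)$, where $a$ comes from the key of $x$.

To draw $x'$, take a uniform string and complement the blocks whose majorities disagree with $y$.

For step 2 it suffices to sample the path of open calls from the root to $v$, since this path and $x'$ determine the law of the continuation. Weight the edges as follows: an edge out of a choice has its probability at $x'$, an edge to a left child has weight 1, and an edge to a right child has weight $q_\ell(x')$, where $\ell$ is its left sibling. The agreeing prefixes with a given path have total probability equal to the product of its edge weights, times the value at $x'$ of the left child of $v$. The last factor is common to all paths. So the path can be sampled by dynamic programming.

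All numbers involved have $\mathrm{poly}(s)$ bits, because a run multiplies at most $s$ probabilities of at most $s$ bits each. Rational choices can be made from fair coins by truncated rejection sampling, losing at most a factor of 2 overall. The solver is thus a circuit of size $\mathrm{poly}(s)$. We analyze it with exact choices.

**Parameters.** Put $T=26sn/\varepsilon$ and $t=\lceil4\log_2T\rceil$, so that $T^4\le2^t\le2T^4$. If $\theta2^t>1$, the uniform guess succeeds with probability at least $1/(4T^4)$, which suffices. Otherwise let $h\ge1$ be least with $\theta2^{h+t}>1$. Since $\theta\ge2^{-n}$,
$$\theta2^{h-1+t}\le1\qquad\text{and}\qquad h-1+t\le n.\tag{3}$$

For a run $\tau$ of positive probability with output $x\in\Omega$, set
$$\mu(\tau)=\frac{q(\tau)}{q(\Omega)}\min\Big(1,\frac{p_y(x)}{q_y(x)}\Big).$$
Set $\mu=0$ on all other runs. Then $\mu$ has total mass $\varepsilon$, it satisfies $\mu(\tau)\le q(\tau)/q(\Omega)$, and its output marginal is at most $p_y$.

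Let $W_v=[N]\setminus\mathrm{sc}(v)$. The next lemma is the central step.

**Lemma 1.** *Suppose $|E_v|\ge n$, $0\le j<h$, and $|W_v|\ge j+t$. The runs that visit $v$ and have exactly $j$ unassigned variables when $v$ returns have $\mu$-mass at most $11/T$.*

*Proof.* Fix $F\subseteq E_v$ of size $n$ and $W\subseteq W_v$ of size $j+t$. By (3), $|F\cup W|\le d$ and $\theta2^{|W|}\le1$.

Let $g(x)$ be the conditional probability under $q_v$ of $x_F$ given $x_{\mathrm{sc}(v)\setminus F}$, taken to be uniform where undefined. It sums to one over $x_F$ and does not depend on $x_W$. Put $\gamma=(T^2\theta2^{n+j})^{-1}$. The output of each run in question with positive $\mu$-mass lies in $L_y$ and falls under one of four cases.

*(a) $\kappa_F>T$.* By claim 1 and Markov's inequality, this has mass at most $3/T$.

*(b) $\nu_W>T$.* This likewise has mass at most $3/T$.

*(c) $\kappa_F\le T$ and $g<\gamma$.* Under $q$, condition on the history up to the call to $v$, and on $x_{E_v\setminus F}$. The conditional law of $x_F$ is $g$. The conditioning fixes the set of $j$ variables that remain after $v$, so it confines the output to a subcube of dimension $n+j\le d$.

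Case (c) can occur only if this subcube contains a point of $L_y$ with $\kappa_F\le T$. Then the subcube has a constant key and lies in $\Omega$. For each setting of the $j$ remaining variables, $H_a$ is an affine function of $x_F$ with fibers of size at most $T$. The subcube therefore contains at most $2^jT|\mathrm{Sol}(y)|=1/(T\gamma)$ points of $L$.

In case (c), $x_F$ is the projection of one of these points and has probability below $\gamma$. So the conditional probability of (c) is at most $1/T$. Every conditioning that contributes forces the output into $\Omega$. Hence (c) has $q$-probability at most $q(\Omega)/T$, and $\mu$-mass at most $1/T$.

*(d) $\nu_W\le T$ and $g\ge\gamma$.* Partition the cube into subcubes with free coordinates $F\cup W$. Those that meet $L_y$ lie in $\Omega$, so there are at most $|\Omega|2^{-n-j-t}$ of them. In each one, at most $1/\gamma$ values of $x_F$ have $g\ge\gamma$. Each such value contributes at most $T$ points of $L_y$ with $\nu_W\le T$. By (2), the mass is at most
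$$\frac{|\Omega|\,2^{-n-j-t}\,T}{\gamma\,|L_y|}\le4T^32^{-t}\le\frac4T.$$

The four bounds add up to $11/T$. ∎

**Cutting a run.** Number the leaves of a run backwards in time, starting from 1. Let $v$ be the lowest common ancestor, in the tree of calls, of leaves $h$ and $h+n$. It is a product node with $|E_v|>n$. Leaf $h+n$ lies under its left child $\ell$, and leaf $h$ lies under its right child $r$.

Let $j<h$ be the number of unassigned variables when $v$ returns. Let $R$ be the set of unassigned variables when $\ell$ returns. Then
$$h\le|R|=j+|E_r|\le h+n-1.$$
Put $U=W_v\cup E_r$, a set that depends only on $v$. Its complement $C_v\cup E_\ell$ is assigned by every $v$-prefix, so $R\subseteq U$.

Discard the runs with $|W_v|\ge j+t$. By lemma 1 and a union bound over $(v,j)$, they have mass at most $11sn/T$. By (3), the remaining runs satisfy
$$|U|<|R|+t\le d.$$
Next discard the runs whose output $x$ violates either of
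$$\nu_U(x)\le T\big(1+2\theta2^{|U|}\big),\qquad q_y(x[U])\le T\,p_y(x[U]).\tag{4}$$
For fixed $v$ with $|U|\le d$, each inequality fails with $p_y$-probability at most $1/T$. The first bound follows from claim 1 and Markov's inequality, and the second from summing over the violating subcubes. In total we have discarded mass at most $13sn/T=\varepsilon/2$. Call the surviving runs of positive mass *good*.

**The success probability.** Fix a good run $\tau$ with output $x$, and let $v$, $R$ and $U$ be as above. Exactly $2^{|R|}$ strings $x'$ agree with its $v$-prefix, and they all lie in $x[U]\subseteq\Omega$.

For each such $x'$, the $v$-prefixes agreeing with $x'$ are disjoint events, and each forces the output into $x[U]$. Hence $Z_v(x')\le q(x[U])$. Since $|R|\ge h$, we have $\theta2^{|R|+t}>1$, and so $1+2\theta2^{|U|}\le3\theta2^{|R|+t}$. Combining this with (2) and (4),
$$Z_v(x')\le q(\Omega)\,\frac{T\,\nu_U(x)}{|L_y|}\le q(\Omega)\,\frac{12\,T^2\,2^{|R|+t}}{|\Omega|}.$$
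The solver therefore chooses $v$ and produces $\tau$ with probability at least
$$\frac1{2s}\sum_{x'}\frac{q(\tau)}{|\Omega|\,Z_v(x')}\ \ge\ \frac{q(\tau)}{q(\Omega)}\cdot\frac1{24\,s\,T^2\,2^t}\ \ge\ \frac{\mu(\tau)}{48\,s\,T^6}.$$
Every good run ends in $L_y$ and so yields a solution. Summing over the good runs, the solver succeeds with probability at least
$$\frac{\varepsilon}{96\,s\,T^6}=\Omega\big((\varepsilon/(sn))^7\big).\qquad∎$$

### A.5 Proof of Theorem 4

By proposition 1 with $B=N$, it suffices to treat ancestral networks, allowing an additional error of $2^{-N}$.

**Part 1.** Let $f$ be a one-way function on $\lambda$-bit inputs. Let $\Phi(y,w)$ state that $w$ lists an input of a circuit for $f$ together with all its gate values, and that the output is $y$. Pad $y$ and $w$ with bits forced to zero, to a common length $n=\mathrm{poly}(\lambda)$. The solutions of $\Phi$ correspond bijectively to the inputs of $f$. Under $p$, the instance $y$ is therefore the image of a uniform input.

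To sample from $p$, choose that input and compute $(y,w)$. Choose $a$ uniformly with $a_0\ne0$. Draw a deep $z$ by rejection, and complement blocks to give it the key $(y,a)$. Finally, solve $H_a(u,z)=w$ for $u$. This takes expected polynomial time.

Suppose $q$ has size $s$ and overlap $\varepsilon$ with $p$. The contribution of $\Omega_y$ to the overlap is at most $p(\Omega_y)$, and also at most $(p(\Omega_y)+q(\Omega_y))\,\varepsilon_y$. The instances with $\varepsilon_y<\varepsilon/4$ thus contribute at most $\varepsilon/2$. So the other instances have probability at least $\varepsilon/2$ under $p$.

By theorem 3, a circuit of size $\mathrm{poly}(s)$ inverts $f$ with probability $\Omega(\varepsilon^8/(sn)^7)$. For polynomial $s$, this forces $\varepsilon=N^{-\omega(1)}$. Subexponential security means that, for some $\delta>0$, circuits of size $2^{\lambda^\delta}$ invert $f$ with probability at most $2^{-\lambda^\delta}$. In that case the same bound gives $s/\varepsilon\ge2^{N^{\Omega(1)}}$.

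**Part 2.** Fix an NP-complete language with members of every large length. For each such length, let $\Phi(y,w)$ be the Cook–Levin formula that verifies a witness for $y$, padded as above. Every $y$ with a solution has $p(\Omega_y)\ge2^{-2n}$.

Suppose $q$ is within total variation distance $2^{1-N}\le2^{-2n-2}$ of $p$. Then $q(\Omega_y)>0$ for every such $y$. Conditioning on $\Omega_y$ multiplies the distance by at most $2/p(\Omega_y)$, so $\varepsilon_y\ge1/2$.

If $q$ has polynomial size, the solver of theorem 3 thus finds a solution for every such $y$ with inverse-polynomial probability. Repeat it, checking each answer, enough times to bring the failure probability below $2^{-n-1}$. Some setting of the coins then works for all $y$. Hardwiring that setting gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
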